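# Short Proofs of a Slope Criterion and a Corrected Coderivative Criterion for Metric Pseudo-Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** V. V. Nguyen and H. T. Nguyen [Appl. Set-Valued Anal. Optim. 7 (2025), 93–110] stated a slope criterion and a coderivative criterion for a general model of directional metric pseudo-regularity. We prove the global slope criterion in a few lines, with no added hypothesis. For closed multifunctions between Fréchet smooth spaces, we obtain a corrected coderivative criterion from one application of the smooth variational principle, without fuzzy calculus. Two examples show that the printed coderivative criterion is false. The correction adds a compactness condition, which is necessary and is automatic for finite-dimensional range spaces, and a condition on the weights, which is automatic when they are Lipschitz.

**Keywords.** Coderivative; Directional pseudo-regularity; Slope; Smooth variational principle.

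**2020 Mathematics Subject Classification.** 49J52, 49J53.

## 1. Introduction

A constraint system that is not metrically regular may still admit an error estimate whose constant deteriorates at a controlled rate near the reference point. Gfrerer [4] formalized this as directional metric pseudo-regularity and used it to derive optimality conditions for degenerate programs. Ngai, Tron, and Théra [8] studied a related Hölder property, and Ngai, Tron, Vu, and Théra [9] treated a general model of pseudo-subregularity. Nguyen and Nguyen [10] then introduced $(\gamma,h,\mu)$-metric pseudo-regularity, in which functions $h_i$ weight the residual and a gauge $\mu$ determines where the estimate is required. They stated sufficient conditions in terms of slopes [10, Theorem 3.1] and coderivatives [10, Theorem 4.1].

The coderivative criterion is the main result of [10], and we know of no other proof for this model. The argument there minimizes a function containing the variable weights $h_i^{1-\gamma_i}$. It needs Ekeland's principle, a fuzzy sum rule for $m+2$ functions, a fuzzy product rule, a chain rule, and three lemmas to control the points these rules produce.

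Our first aim is to remove this machinery. We freeze the weights at a point $(x_k,y_k)$ where regularity fails, and absorb them into a single smooth norm. We then approximately minimize the distance from $y$ to $y_k$ over the graph. The failure of regularity keeps the resulting point away from $y=y_k$, which is the only place where this distance is not differentiable. An ordinary derivative therefore gives the required normal vector.

The ingredients are classical. Smooth variational methods in regularity theory appear in Ledyaev and Zhu [6] and Borwein and Zhu [2]. As far as we recall, constant weights already occur in Gfrerer's treatment [4] of the case $h_i=\mu=\|x\|$, together with Ekeland's principle and the fuzzy sum rule. Our argument dispenses with that rule in the special case too. For the slope criterion we use the usual Ekeland argument, as in [8, 10], and the saving comes from the choice of parameters.

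Our second aim is to correct the statement. **Theorem 4.1 of [10] is false as printed**, for two independent reasons (Examples 4.1 and 4.2). In its setting of closed graphs and smooth spaces, we prove it under two additional conditions.

- Condition (N) is a compactness condition. It holds if $\dim Y<\infty$. It also follows from the desired conclusion, so it excludes no valid instance of the theorem.
- Condition (B) limits the oscillation of the weights. It holds if the $h_i$ are Lipschitz in $(x,y)$, whereas [10] assumes this in $x$ only.

Neither condition can be omitted. Proposition 4.1, which carries the proof, needs neither.

Section 2 recalls the tools. Section 3 presents the model and the slope criterion. Section 4 contains the coderivative criterion, its converse, and the two examples.

## 2. Preliminaries

All spaces are real Banach spaces, and products carry the maximum norm. We write $d(e,\Omega)$ for the distance from $e$ to $\Omega$, with $d(e,\emptyset)=+\infty$, and $\iota_\Omega$ for the indicator function of $\Omega$.

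Let $f:E\to\mathbb R\cup\{+\infty\}$ be finite at $e$. Its *global slope* and *Fréchet subdifferential* at $e$ are
$$|\Gamma f|(e)=\sup_{e'\ne e}\frac{[f(e)-f(e')]_+}{\|e-e'\|},\qquad
\widehat\partial f(e)=\Big\{e^*:\liminf_{e'\to e}\frac{f(e')-f(e)-\langle e^*,e'-e\rangle}{\|e'-e\|}\ge0\Big\}.$$
The *Fréchet normal cone* is $\widehat N(\Omega;e)=\widehat\partial\iota_\Omega(e)$. If $g$ is Fréchet differentiable at $e\in\Omega$, the definitions give at once
$$e^*\in\widehat\partial(g+\iota_\Omega)(e)\ \Longrightarrow\ e^*-g'(e)\in\widehat N(\Omega;e).\tag{2.1}$$

A space is *smooth* if it has an equivalent norm that is Fréchet differentiable off the origin. Finite products of smooth spaces are smooth. A smooth space is Asplund, so its dual ball is weak\* sequentially compact [7, Section 2.2].

We use one variational principle in each of the next two sections. In both, $f:E\to[0,+\infty]$ is lower semicontinuous (lsc) and finite at $e_0$.

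**(E)** (Ekeland [3]; see [2, Section 2.1].) *For every $\sigma>0$ there is $e\in E$ with $f(e)+\sigma\|e-e_0\|\le f(e_0)$ and $|\Gamma f|(e)\le\sigma$.*

**(BP)** (Borwein and Preiss [1, Theorem 2.6]; see also [7, Theorem 2.28].) *Let $E$ be smooth. If $f(e_0)<\varepsilon$ and $\lambda>0$, there are $e$ with $f(e)<+\infty$ and $e^*\in\widehat\partial f(e)$ such that*
$$\|e-e_0\|<\lambda,\qquad \|e^*\|\le K\varepsilon/\lambda.$$
*The constant $K$ depends only on $E$ and accounts for the passage to a smooth norm.*

## 3. The Regularity Model and Its Slope Criterion

Let $T_i:X\rightrightarrows Y_i$ for $i=1,\dots,m$. Put
$$Y=Y_1\times\dots\times Y_m,\qquad T(x)=T_1(x)\times\dots\times T_m(x),\qquad G=\operatorname{gph}T.$$
After a translation, the reference point is $0\in G$. Fix a direction $\omega=(u,v)\in X\times Y$ and set
$$q(z)=\big\|\,\|\omega\|z-\|z\|\omega\,\big\|,\qquad V_\delta=\{z\in X\times Y:\|z\|\le\delta,\ q(z)\le\delta\|\omega\|\|z\|\}.$$
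We write $z_k\xrightarrow{\omega}0$ if, for each $\delta>0$, the set $V_\delta$ contains $z_k$ for all large $k$.

Given $\gamma_i\ge1$ and $h_i,\mu:X\times Y\to[0,+\infty)$, define the residual
$$R(x,y)=\sum_{i=1}^m\frac{d(y_i,T_i(x))}{h_i(x,y)^{\gamma_i-1}},$$
with the conventions $1/0=+\infty$, $0\cdot(+\infty)=0$ and $0^0=1$.

**Definition 3.1** ([10, Definition 3.2])**.** The mapping $T$ is *$(\gamma,h,\mu)$-metrically pseudo-regular in the direction $\omega$*, briefly *MPR*, if there are $\kappa,\delta>0$ such that
$$d(x,T^{-1}(y))\le\kappa R(x,y)$$
whenever $(x,y)\in V_\delta$ and $d(y_i,T_i(x))\le\delta\mu(x,y)^{\gamma_i}$ for all $i$.

Our basic assumption is the following.

**(A)** Each $h_i$ is continuous with $h_i(0)=0$, and $\mu$ is $L$-Lipschitz near $0$. There are $C,\delta_0>0$ such that $\mu\le Ch_i$ on $V_{\delta_0}$ for all $i$.

The hypotheses of [10, Theorems 3.1 and 4.1] include (A). They also require the zero sets of the $h_i$ to coincide and to lie in $G$, which we do not need. Note that (A) gives $\mu(0)=0$, and hence $\mu(z)\le L\|z\|$ near $0$.

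Assertions about sequences below are meant for all large $k$. Both criteria start from the next observation, whose directional part is as in [8, Lemma 3.2].

**Proposition 3.1.** *Assume (A), and put $M=\sum_iC^{\gamma_i-1}$. If $T$ is not MPR, there are points $z_k=(x_k,y_k)\xrightarrow{\omega}0$ such that $R_k:=R(z_k)$ satisfies*
$$2kR_k<d(x_k,T^{-1}(y_k)),\qquad R_k\le Mk^{-2}\mu(z_k).\tag{3.1}$$
*Moreover, any points $p_k$ with $\|p_k-z_k\|\le4kR_k$ satisfy*
$$p_k\xrightarrow{\omega}0,\qquad\mu(p_k)\ge\tfrac12\mu(z_k).\tag{3.2}$$

*Proof.* Let $z_k\in V_{1/k^2}$ violate Definition 3.1 with $\kappa=2k$ and $\delta=k^{-2}$. This gives the first inequality in (3.1). The second follows from
$$d(y_{ki},T_i(x_k))\le k^{-2}\mu(z_k)^{\gamma_i}\le k^{-2}\mu(z_k)\,(Ch_i(z_k))^{\gamma_i-1}.$$

Put $\epsilon_k=4ML/k$. Then $\|p_k-z_k\|\le4M\mu(z_k)/k\le\epsilon_k\|z_k\|$, so $p_k\to0$. Since $q$ is $2\|\omega\|$-Lipschitz,
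$$q(p_k)\le(k^{-2}+2\epsilon_k)\|\omega\|\|z_k\|.$$
Also $\|p_k\|\ge(1-\epsilon_k)\|z_k\|$ and $\mu(p_k)\ge(1-\epsilon_k)\mu(z_k)$. This proves (3.2). □

Define
$$\psi(x,y)=\sum_{i:\,h_i(x,y)>0}\frac{d((x,y_i),\operatorname{gph}T_i)}{h_i(x,y)^{\gamma_i-1}}.$$
Then $0\le\psi\le R$. Under (A), $\psi$ is lsc, because its $i$th term is nonnegative, continuous on the open set $\{h_i>0\}$, and zero elsewhere.

Under the hypotheses of [10], $\psi$ is the function called $\psi_T$ there. The next result thus contains [10, Theorem 3.1], with its lower limit written out in quantifiers.

**Theorem 3.1** (Slope criterion)**.** *Assume (A). Suppose there are $c,\delta>0$ such that $|\Gamma\psi(\cdot,y)|(x)\ge c$ whenever $(x,y)\in V_\delta\setminus G$ and $\psi(x,y)\le\delta\mu(x,y)$. Then $T$ is MPR.*

*Proof.* Otherwise, take $z_k$ from Proposition 3.1. Apply (E) to $\psi(\cdot,y_k)$ at $x_k$ with $\sigma=1/k$. We obtain $p_k=(x_k',y_k)$ with
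$$\|x_k'-x_k\|\le kR_k,\qquad\psi(p_k)\le R_k,\qquad|\Gamma\psi(\cdot,y_k)|(x_k')\le1/k.$$
By (3.1), $p_k\notin G$. By (3.1) and (3.2), $p_k\in V_\delta$ and $\psi(p_k)\le2Mk^{-2}\mu(p_k)\le\delta\mu(p_k)$. Hence $c\le1/k$ for all large $k$, a contradiction. □

## 4. Coderivative Characterization of Directional Metric Pseudo-Regularity

We now take $X$ and the $Y_i$ smooth and $G$ closed. This is the setting of [10, Section 4], where closedness is used tacitly to make $\iota_G$ lsc.

If all $h_i(z)$ are positive, let $W(z)$ be the operator that multiplies the $i$th coordinate by $h_i(z)^{1-\gamma_i}$. We use the same symbol on $Y$ and on $Y^*$.

**Proposition 4.1.** *Assume (A), with $X,Y_i$ smooth and $G$ closed. If $T$ is not MPR, there are $z_k\xrightarrow{\omega}0$, points $p_k\in G$ with $p_k\xrightarrow{\omega}0$, and $(x_k^*,y_k^*)\in X^*\times Y^*$ such that*
$$\mu(z_k)>0,\qquad\mu(p_k)>0,\qquad\|p_k-z_k\|=o(\mu(z_k)),$$
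$$(x_k^*,-W(z_k)y_k^*)\in\widehat N(G;p_k),\qquad\|x_k^*\|\to0,\qquad\liminf_{k\to\infty}\|y_k^*\|>0.$$

*Proof.* Take $z_k=(x_k,y_k)$ from Proposition 3.1. By (3.1), $y_k$ lies outside the closed set $T(x_k)$, so $R_k>0$. Hence $\mu(z_k)>0$, and (A) gives $0<h_i(z_k)\le1$. Thus $W_k:=W(z_k)$ is defined and $\|W_k^{-1}\|\le1$. By the definition of $R_k$, we can choose $w_k\in T(x_k)$ with
$$\|w_k-y_k\|\le\|W_k(w_k-y_k)\|<2R_k.$$

Fix an equivalent norm $|\cdot|\le\|\cdot\|$ on $Y$ that is Fréchet differentiable off $0$. Apply (BP) to
$$f_k(x,y)=|W_k(y-y_k)|+\iota_G(x,y)$$
at $(x_k,w_k)$, with $\varepsilon=2R_k$ and $\lambda=2kR_k$. We obtain $p_k=(x_k',y_k')\in G$ and $(x_k^*,\eta_k^*)\in\widehat\partial f_k(p_k)$ with
$$\|p_k-(x_k,w_k)\|<2kR_k,\qquad\|(x_k^*,\eta_k^*)\|\le K/k.$$

By (3.1), $\|x_k'-x_k\|<d(x_k,T^{-1}(y_k))$, and therefore $y_k'\ne y_k$. So $|\cdot|$ is differentiable at $W_k(y_k'-y_k)$, and its derivative $b_k^*$ there is a unit vector for the norm dual to $|\cdot|$. By (2.1),
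$$(x_k^*,-W_ky_k^*)\in\widehat N(G;p_k),\qquad\text{where }\ y_k^*:=b_k^*-W_k^{-1}\eta_k^*.$$
Since $\|W_k^{-1}\eta_k^*\|\le K/k$, we have $\liminf\|y_k^*\|>0$. Finally, $\|p_k-z_k\|\le2kR_k+2R_k\le4kR_k$, so (3.1) and (3.2) give the remaining assertions. □

This completes the variational part of the proof. It remains to move the weights from $z_k$ to $p_k$ and to pass to the limit.

**Definition 4.1.** A *normal sequence* is a sequence $(p_k,x_k^*,y_k^*)$ such that
$$p_k\in G,\qquad p_k\xrightarrow{\omega}0,\qquad\mu(p_k)>0,\qquad(x_k^*,-W(p_k)y_k^*)\in\widehat N(G;p_k).$$
The *critical set* $\mathrm{Cr}$ consists of all $(x^*,y^*)$ such that, along some normal sequence, $x_k^*\to x^*$ in norm and $y_k^*\xrightarrow{w^*}y^*$.

Replacing $\mu(p_k)>0$ by the weaker requirement $p_k\ne0$ gives the set $SCr_{\gamma,h,\mu}T(0,0)(u,v)$ of [10, Definition 4.1], with $t_k=\|p_k\|$. That definition abbreviates the weights to $h_i(x_k)$; Proposition 4.1 and the proof of Theorem 4.1 in [10] evaluate them at the graph point, as we do. Consequently, the hypothesis (4.26) of [10, Theorem 4.1] implies
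$$\mathrm{Cr}\cap(\{0\}\times Y^*)\subset\{(0,0)\}.\tag{4.1}$$

The two additional conditions are as follows.

**(B)** If $z_k\xrightarrow{\omega}0$, $\mu(z_k)>0$ and $\|p_k-z_k\|=o(\mu(z_k))$, then $h_i(z_k)^{\gamma_i-1}=O\big(h_i(p_k)^{\gamma_i-1}\big)$ for all $i$.

**(N)** Every normal sequence with $\|x_k^*\|\to0$ and $y_k^*\xrightarrow{w^*}0$ satisfies $\|y_k^*\|\to0$.

Under (A), condition (B) holds if each $h_i$ with $\gamma_i>1$ is Lipschitz near $0$, since then
$$|h_i(p_k)-h_i(z_k)|=o(\mu(z_k))=o(h_i(z_k)).$$
In particular, (B) follows from the hypotheses of [10] when $h$ depends only on $x$. Condition (N) is a weighted directional form of partial sequential normal compactness [7]. It holds trivially if $\dim Y<\infty$.

**Theorem 4.1** (Coderivative criterion)**.** *Assume (A) and (B), with $X,Y_i$ smooth and $G$ closed. The following are equivalent:*

(i) *$T$ is MPR;*

(ii) *every normal sequence with $\|x_k^*\|\to0$ satisfies $\|y_k^*\|\to0$;*

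(iii) *conditions (4.1) and (N) hold.*

*Only the implication* (ii)⇒(i) *in the proof uses (B). In particular, under the stated assumptions, if $\dim Y<\infty$ then $T$ is MPR exactly when (4.1) holds.*

*Proof.* (iii)⇒(ii). If (ii) fails, passing to a subsequence and scaling gives a normal sequence with $\|x_k^*\|\to0$ and $\|y_k^*\|=1$. Along a further subsequence, $y_k^*$ converges weak\*. Its limit is $0$ by (4.1), which contradicts (N).

(ii)⇒(i). If $T$ is not MPR, take the sequences of Proposition 4.1 and put
$$\tilde y_{ki}^*=\big(h_i(p_k)/h_i(z_k)\big)^{\gamma_i-1}y_{ki}^*.$$
Then $W(p_k)\tilde y_k^*=W(z_k)y_k^*$, so $(p_k,x_k^*,\tilde y_k^*)$ is a normal sequence. By (B), $\liminf\|\tilde y_k^*\|>0$, which contradicts (ii).

This proves sufficiency, the direction considered in [10]. For the converse, (ii)⇒(iii) is immediate, and the last implication is a standard argument (compare [5, Lemma 2.1]).

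(i)⇒(ii). Let $\kappa,\delta$ be as in Definition 3.1. Let $(p,x^*,y^*)$, with $p=(x,y)$, be a term of large index in a normal sequence. Then $0\ne p\in V_{\delta/2}$, so $p$ is interior to $V_\delta$.

Fix $b\in Y$ with $\|b\|\le1$ and put $y^t=y-tW(p)^{-1}b$. Since $\mu(p)>0$, for small $t>0$ the estimate of Definition 3.1 applies to $(x,y^t)$. Continuity of $h$ gives $R(x,y^t)<2mt$. Hence there is $x^t\in T^{-1}(y^t)$ with $\|x^t-x\|\le2m\kappa t$. Testing the normal $(x^*,-W(p)y^*)$ on $(x^t,y^t)\in G$ yields
$$\langle x^*,x^t-x\rangle+t\langle y^*,b\rangle\le o(t).$$
Divide by $t$, let $t\downarrow0$, and take the supremum over $b$. We get $\|y^*\|\le2m\kappa\|x^*\|$, which proves (ii). □

**Remark 4.1.** The implication (ii)⇒(i) is the contrapositive of [10, Proposition 4.1], with (B) in place of the Lipschitz hypothesis made there. Gfrerer's choice $h_i=\mu=\|x\|$ satisfies both (A) and (B).

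Each of the next two examples satisfies every hypothesis of [10, Theorem 4.1], but is not MPR. In both, $m=1$ and $\omega=0$.

**Example 4.1** (Condition (N) cannot be omitted)**.** We use the familiar example of a compact operator with dense range. Let $X=Y=\ell^2$, $\gamma=1$, $h=\mu=\|(x,y)\|$, and $Tx=(x_n/n)_{n\ge1}$. Conditions (A) and (B) hold.

The normals to $G$ are the pairs $(T^*y^*,-y^*)$. Hence both $\mathrm{Cr}$ and the critical set of [10] equal $\{(T^*y^*,y^*):y^*\in\ell^2\}$. Since $T^*$ is injective, this set meets $\{0\}\times Y^*$ exactly in $(0,0)$.

However, the unit vectors $y_k^*=e_k$ satisfy $\|T^*e_k\|=1/k$. So (ii) fails, and $T$ is not MPR. The step that fails in [10] is the assertion that a weak\* limit of unit vectors is a unit vector.

**Example 4.2** (Lipschitz continuity in $x$ cannot replace (B))**.** Let $X=Y=\mathbb R$, $\gamma=2$, $s_k=4^{-k}$, and
$$H(t)=|t|^{1/2}+\sum_{k\ge1}\frac1k\Big[1-\frac{|t-s_k|}{s_k^3}\Big]_+,\qquad S(y)=\int_0^y\frac{dt}{H(t)}.$$
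The intervals $[s_k-s_k^3,\,s_k+2s_k^3]$ are disjoint and the heights $1/k$ tend to $0$. Thus $H$ is continuous, and $S$ is an increasing homeomorphism of $\mathbb R$. Put
$$T=S^{-1},\qquad h(x,y)=|x|+H(y),\qquad\mu(x,y)=|y|.$$
Then (A) holds, $h$ vanishes only at $0$, and $h$ is $1$-Lipschitz in $x$ for every $y$.

Since $|S(y)|\le2|y|^{1/2}\le2H(y)$, we have $h(p)\le3H(y)$ at each $p=(S(y),y)\in G$. If $p\ne0$, the graph has the tangent vector $(1/H(y),1)$ at $p$. Any normal $(x^*,-y^*/h(p))$ there therefore satisfies
$$|y^*|=\frac{h(p)}{H(y)}|x^*|\le3|x^*|.$$
So (ii), (iii) and condition (4.26) of [10] all hold.

Now take $x_k=S(s_k+2s_k^3)$ and $y_k=s_k$, so that $(x_k,y_k)\to0$. Then
$$d(y_k,T(x_k))=2s_k^3=o(\mu(x_k,y_k)^2),\qquad R(x_k,y_k)\le2ks_k^3,$$
the latter because $H(s_k)\ge1/k$. On the other hand,
$$d(x_k,T^{-1}(y_k))\ge\int_{s_k+s_k^3}^{s_k+2s_k^3}t^{-1/2}\,dt\ge2^{k-1}s_k^3.$$
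Hence $T$ is not MPR. This example also contradicts [10, Proposition 4.1]: under the hypotheses made there, the weights cannot in general be moved from $z_k$ to $p_k$.

## References

[1] J. M. Borwein, D. Preiss, A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions, Trans. Amer. Math. Soc. 303 (1987), 517–527.

[2] J. M. Borwein, Q. J. Zhu, Techniques of Variational Analysis, Springer, New York, 2005.

[3] I. Ekeland, On the variational principle, J. Math. Anal. Appl. 47 (1974), 324–353.

[4] H. Gfrerer, On metric pseudo-(sub)regularity of multifunctions and optimality conditions for degenerated mathematical programs, Set-Valued Var. Anal. 22 (2014), 79–115.

[5] H. Gfrerer, A. Y. Kruger, The radius of metric regularity revisited, arXiv:2210.13790.

[6] Yu. S. Ledyaev, Q. J. Zhu, Implicit multifunction theorems, Set-Valued Anal. 7 (1999), 209–238.

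[7] B. S. Mordukhovich, Variational Analysis and Generalized Differentiation I, Springer, Berlin, 2006.

[8] H. V. Ngai, N. H. Tron, M. Théra, Directional Hölder metric regularity, J. Optim. Theory Appl. 171 (2016), 785–819. Numbering follows arXiv:1508.01930.

[9] H. V. Ngai, N. H. Tron, N. V. Vu, M. Théra, Directional metric pseudo subregularity of set-valued mappings: a general model, Set-Valued Var. Anal. 28 (2020), 61–87.

[10] V. V. Nguyen, H. T. Nguyen, On metric pseudo-regularity of multifunctions, Appl. Set-Valued Anal. Optim. 7 (2025), 93–110.
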